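# Speed of Convergence to the Asymptotic Distribution of Multilevel Channel Polarization for Modular Arithmetic Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a modular arithmetic erasure channel, the average erasure distribution of the $N=2^n$ synthetic channels converges to a distribution on a chain of divisors. We determine the speed of this convergence when the initial distribution is not already supported on a chain. If a tie occurs between certain marginal probabilities, the total variation distance has the order of the unpolarized mass of a binary erasure channel. Otherwise it is at most $N^{-\kappa+o(1)}$, where the best constant $\kappa>1$ is given in closed form. In this untied case the decay exponent has no limit: it oscillates log-periodically in $n$, along a profile that we identify. Consequently, the gcd/lcm network underlying the polar transform outputs the invariant factors of its random input with probability tending to one if and only if there is no tie.

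## I. Introduction

When Arıkan's transform [1] is applied over a group of composite order, the synthetic channels may converge to partially noiseless channels [2]–[4]. The limiting proportions of these levels form the *asymptotic distribution* of multilevel polarization.

Sakai, Iwata, and Fujisaki [6] computed this distribution for the erasure channels over $\mathbb Z/q\mathbb Z$ introduced in [5], and found that it is supported on a chain of divisors of $q$. They developed the result further in [7], [8]. The proof in [6] uses monotone sequences and gives no speed of convergence.

We ask how fast the synthetic channels settle on this chain. Known results on the binary erasure channel (BEC) [9], [10] bound the distance to the limit by about $N^{-0.27}$. We show that the BEC gives the correct order only when two marginal probabilities are tied (Theorem 2). Without a tie, the distance is $o(1/N)$, so that the expected *number* of indices off the chain tends to zero.

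For untied channels whose initial distribution is not supported on a chain, Theorem 1 determines the distance in terms of a function $\Phi_V$ satisfying $\Phi_V(2t)=2\Phi_V(t)$. Corollary 1 gives the best decay exponent and shows that the exponent never converges. Theorem 3 locates the transition between the two regimes at a gap of order $(\log\log N)^2/\log N$ between the marginals, provided that the masses causing the disorder stay bounded below. Theorem 4 treats the realized erasure pattern.

## II. Preliminaries

### A. Erasure Channels and Polar Transforms

Logarithms are to base 2, and $N=2^n$. A *word* is a finite sequence over $\{-,+\}$. Sums over $s$ run over all words of length $n$.

Let $q\ge2$, and let $(\varepsilon_d)_{d|q}$ be a probability vector. With probability $\varepsilon_d$, the *modular arithmetic erasure channel* $V$ outputs $d$ and the residue modulo $d$ of its input in $\mathbb Z/q\mathbb Z$. By [5, Theorem 1], the synthetic channel $V^s$ is equivalent to the channel of the same kind with vector $(\varepsilon_d^s)_{d|q}$, where

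$$
\varepsilon_d^{s-}=\sum_{\gcd(d_1,d_2)=d}\varepsilon_{d_1}^s\varepsilon_{d_2}^s,\qquad
\varepsilon_d^{s+}=\sum_{\operatorname{lcm}(d_1,d_2)=d}\varepsilon_{d_1}^s\varepsilon_{d_2}^s. \tag{1}
$$

Put $\mu_d^{(n)}=N^{-1}\sum_s\varepsilon_d^s$. By [6, Theorems 2 and 3], the limit $\mu_d^{(\infty)}$ exists and equals the limiting proportion of synthetic channels that reveal exactly the residue modulo $d$. We study

$$
\delta_n=\frac12\sum_{d|q}\big|\mu_d^{(n)}-\mu_d^{(\infty)}\big|.
$$

Recursion (1) describes a network. Let $X_1,\dots,X_N$ be independent divisors with law $(\varepsilon_d)$, and set

$$
X_i^{s-}=\gcd(X_{2i-1}^s,X_{2i}^s),\qquad X_i^{s+}=\operatorname{lcm}(X_{2i-1}^s,X_{2i}^s).
$$

After $n$ stages there is one *output* $X^s$ for each word of length $n$, and it has law $(\varepsilon_d^s)$. It is the modulus up to which a genie-aided successive cancellation decoder learns the symbol indexed by $s$.

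### B. Thresholds and Inversions

The letters $r,r'$ denote prime powers greater than one that divide $q$. Define

$$
x_r=\sum_{d:\,r|d}\varepsilon_d,\qquad
\lambda^s(r,r')=\sum_{d:\,r|d,\ r'\nmid d}\varepsilon_d^s .
$$

We call $x_r$ the *threshold* of $r$, and omit $s$ when it is empty. For powers of distinct primes, $\lambda^s(r,r')$ is one of the masses $\lambda_{i,j}^s,\rho_{i,j}^s$ of [6].

**Definition 1.** An ordered pair $(r,r')$ is an *inversion* if $x_r\le x_{r'}$ and $\lambda(r,r')>0$. It is *tied* if $x_r=x_{r'}$. The channel is *tied* if it has a tied inversion, and *untied* otherwise.

An inversion involves two distinct primes and satisfies $0<x_r\le x_{r'}<1$. Thus all vectors $(\varepsilon_d)$ outside finitely many hyperplanes give untied channels.

For $0\le t<1$, put $d(t)=\operatorname{lcm}\{r:x_r>t\}$, so that $r\mid d(t)$ exactly when $x_r>t$. The values of $d(t)$ form a divisibility chain $\mathcal C$. It has at most $\Omega(q)+1$ elements, where $\Omega(q)$ counts prime factors with multiplicity. Write

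$$
\pi_n=\sum_{d\notin\mathcal C}\mu_d^{(n)} .
$$

Then $N\pi_n$ is the expected number of outputs off the chain.

### C. The Binary Recursion

Let $f_-(z)=z^2$ and $f_+(z)=2z-z^2$. For a word $s$, let $z^s$ be the result of applying $f_{s_1},f_{s_2},\dots$ to $z$ in this order. A prime power divides a gcd when it divides both arguments, and divides an lcm when it divides at least one. Hence $\Pr(r\mid X^s)=x_r^s$. The unpolarized mass of the BEC of capacity $z$ is

$$
h_n(z)=\frac1N\sum_s z^s(1-z^s).
$$

It tends to zero [1], and its decay governs the scaling exponent of the BEC, which is at most $3.639$ [9], [10].

Ordentlich and Roth [11] proved that each map $z\mapsto z^s$ has a sharp threshold when $s$ is long; see also the general theorem of Friedgut and Kalai [12]. Leighton and Plaxton [13] studied the same polynomials to show that the butterfly comparator network approximately ranks most of its outputs. Our question requires the exact contribution of the words with the *least* sharp thresholds, summed over all words.

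Two elementary inequalities in Lemma 3 are special cases of classical inequalities for monotone events [14], [15, Section 2.5]. The words in Lemma 6 are variants of the tribes function of Ben-Or and Linial [16].

## III. Main Results

We first reduce the problem to the masses of the inversions.

**Lemma 1.** *The distribution $\mu^{(\infty)}$ is the law of $d(T)$ for $T$ uniform on $[0,1)$. Moreover,*

$$
\pi_n\le\delta_n\le(\Omega(q)+1)\pi_n, \tag{2}
$$

$$
\max_{(r,r')}\sum_s\lambda^s(r,r')\le N\pi_n\le\sum_{(r,r')}\sum_s\lambda^s(r,r'), \tag{3}
$$

*where $(r,r')$ ranges over the inversions.*

*Proof of Lemma 1.* Let $\varepsilon_d^s>0$. Then $r\mid d$ whenever $x_r=1$, and $r\nmid d$ whenever $x_r=0$. We claim that $d\notin\mathcal C$ exactly when some pair satisfies $x_r\le x_{r'}$, $r\mid d$, and $r'\nmid d$. No $d(t)$ admits such a pair. Conversely, if there is no such pair, then $d=d(t)$ for $t=\max(\{0\}\cup\{x_{r'}:r'\nmid d\})$.

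The implication "$r\mid d\Rightarrow r'\mid d$" is preserved by gcd and lcm. Thus $\lambda(r,r')=0$ implies $\lambda^s(r,r')=0$, and (3) follows. For an inversion we have

$$
\lambda^s(r,r')\le\min\{x_r^s,1-x_r^s\}\le2x_r^s(1-x_r^s),
$$

so $\pi_n\to0$.

Let $\nu$ be the law of $d(T)$. Since $f_-(z)+f_+(z)=2z$, both $\mu^{(n)}$ and $\nu$ give mass $x_r$ to the multiples of $r$. Given $d\in\mathcal C$, choose $r\mid d$ with least threshold and $r'\nmid d$ with greatest threshold. On $\mathcal C$,

$$
\mathbf 1[\,\cdot=d\,]=\mathbf 1[\,r\mid\cdot\,]-\mathbf 1[\,r'\mid\cdot\,].
$$

Here the first term on the right is read as $1$ if $r$ does not exist, and the second as $0$ if $r'$ does not exist. Off $\mathcal C$, the two sides differ by at most one. Therefore $|\mu_d^{(n)}-\nu_d|\le\pi_n$. This proves $\nu=\mu^{(\infty)}$ and (2). ∎

In particular, if there is no inversion, then $\delta_n=0$ for all $n$. This happens exactly when $(\varepsilon_d)$ is supported on a chain. Indeed, on a chain one of $\lambda(r,r')$ and $\lambda(r',r)$ vanishes, while their difference is $x_r-x_{r'}$.

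The next lemma removes the dependence between different primes.

**Lemma 2.** *Let $(r,r')$ be an inversion, and put $x=x_r$, $y=x_{r'}$, and $\lambda=\lambda(r,r')$. For every word $s$,*

$$
\lambda\,x^s(1-y^s)\le\lambda^s(r,r')\le\min\{x^s,1-y^s\}.
$$

*Proof of Lemma 2.* The upper bound is immediate. As in [6, Lemma 1], recursion (1) gives

$$
\lambda^{s-}=\lambda^s(2x^s-\lambda^s),\qquad
\lambda^{s+}=\lambda^s\big(2(1-y^s)-\lambda^s\big).
$$

The lower bound holds for the empty word. Suppose that it holds for $s$. Since $z(2x^s-z)$ increases on $[0,x^s]$ and $\lambda\le1$,

$$
\lambda^{s-}\ge\lambda(x^s)^2(1-y^s)\big(2-\lambda(1-y^s)\big)\ge\lambda\,x^{s-}(1-y^{s-}).
$$

The plus step follows by exchanging $x^s$ and $1-y^s$. ∎

We now study a pair $0<x<y<1$. Define its *depth* $b$, its *gap* $g$, and related quantities by

$$
\begin{aligned}
a&=-\log x,& b&=-\log y,& g&=a-b,& R&=a/b,\\
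\bar a&=-\log(1-y),& \bar b&=-\log(1-x),& \bar g&=\bar a-\bar b,& \bar R&=\bar a/\bar b .
\end{aligned}
$$

Put $\Delta=g+\bar g$. A superscript $s$ means evaluation at $(x^s,y^s)$. The substitution $(x,y)\mapsto(1-y,1-x)$ exchanges barred and unbarred quantities and exchanges the two signs. We refer to it as *duality*.

**Lemma 3.** *The following statements and their duals hold.*

1. *A minus step doubles $a$, $b$, and $g$. A plus step satisfies*
$$
a^+\ge a-1,\qquad b-1\le b^+\le b-1+y,\qquad(1-y)g\le g^+\le g .
$$
2. *If $y\le1/2$, then $\bar g\le g$.*
3. *No step decreases $R$, and a plus step increases it strictly.*
4. *No step decreases $\Delta$. If $s$ has $\sigma$ sign changes, then $\Delta^s\ge(3/2)^{\sigma/2}\Delta$.*

*Proof of Lemma 3.* We have $a^+=a-\log(2-x)$ and $b^+=b-\log(2-y)$, where $1-y\le\log(2-y)\le1$. Also $(y-x)/\ln2\le yg$. Hence

$$
0\le g-g^+=\log\frac{2-x}{2-y}\le yg,\qquad
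\bar g=\log\frac{1-x}{1-y}\le\frac{yg}{1-y}.
$$

This proves 1) and 2).

For 3), write $x=y^R$. Strict convexity gives $y^R+(2-y)^R>2$, which is equivalent to $f_+(x)<f_+(y)^R$.

For 4), note that $\Delta$ is the distance from $x$ to $y$ in the coordinate $\log(z/(1-z))$. In this coordinate, $f_-$ and $f_+$ have derivatives $2/(1+z)$ and $2/(2-z)$, both at least one. The word $-+$ has derivative $4/((1+z)(2-z^2))$. Using $z^3\ge(3z-1)/4$, we get

$$
(1+z)(2-z^2)\le\tfrac94+\tfrac54z-z^2<\tfrac83 .
$$

Thus $-+$ multiplies $\Delta$ by at least $3/2$, and so does $+-$ by duality. At least $\sigma/2$ sign changes have the same type, and these occupy disjoint pairs of steps. ∎

**Definition 2.** For $t,b,g>0$, let $\varphi(t;b,g)=2^{\lceil\log(t/b)\rceil}g$. This is the least value of $2^kg$ over the integers $k$ with $2^kb\ge t$. For a pair $x<y$, define

$$
\kappa=\min\left\{\frac{\log x}{\log y},\frac{\log(1-y)}{\log(1-x)}\right\}>1,
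$$

$$
\Phi(t)=\inf_u\,\min\big\{\varphi(t;b^u,g^u),\ \varphi(t;\bar b^u,\bar g^u)\big\}, \tag{4}
$$

where $u$ ranges over all words, including the empty word.

The function $\Phi$ is nondecreasing. Since $tg/b\le\varphi(t;b,g)<2tg/b$, Lemma 3 gives

$$
\Phi(2t)=2\Phi(t),\qquad(\kappa-1)t\le\Phi(t)<2(\kappa-1)t. \tag{5}
$$

In Lemmas 4, 5, and 7, we fix $\alpha\in(0,1/2)$, assume $\alpha\le x<y\le1-\alpha$, and put $\gamma=y-x$. Positive constants $c,C$, implied constants, and the meaning of "large" depend only on $\alpha$. The constants may change from line to line. Both $\kappa-1$ and $\Delta$ lie between $c\gamma$ and $C\gamma$.

The following lemma is the main step. Its proof shows that a word with a slowly growing gap spends almost all its length in a single excursion near $0$ or $1$. Inequality (6) is a form of the sharp threshold property [11], [12], while (7) supplies the exact exponent.

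**Lemma 4.** *Every word $s$ of length $n$ satisfies*

$$
\Delta^s\ge c\gamma n, \tag{6}
$$

*and, when $n$ is large,*

$$
\max\{a^s,\bar a^s\}\ge\Phi(n-C\log^3n)-C\log^3n. \tag{7}
$$

*Proof of Lemma 4.* For bounded $n$, (6) follows from $\Delta^s\ge\Delta$. So let $n$ be large. Choose $K=K(\alpha)$ with $K\gamma\ge4(\kappa-1)$. If $\Delta^s>K\gamma n$, both claims follow from (5) and $\max\{a^s,\bar a^s\}\ge\Delta^s/2$. Assume therefore that

$$
\Delta^s\le K\gamma n. \tag{8}
$$

By Lemma 3, $s$ has $O(\log n)$ sign changes, and (8) holds for every prefix as well.

Follow the pair through the times $0,\dots,n$. Call a time *low* if the current $y$ is at most $n^{-2}$, and *high* if the current $1-x$ is at most $n^{-2}$. Time $0$ is neither. Call a step *slow* if it is a plus step from a low time or a minus step from a high time.

*Almost every step is slow.* In a run of plus signs, the steps that are not slow come last. After $\ell$ of them we have $\bar a\ge2^\ell n^{-2}$. On the other hand, $\Delta\ge\bar g\ge(1-1/\kappa)\bar a\ge c\gamma\bar a$ at all times. By (8), $\ell=O(\log n)$. Minus runs are dual. Hence only $O(\log^2n)$ steps are not slow.

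*One excursion.* An *excursion* is a maximal interval of low times, or a maximal interval of high times. Its steps are those that start at one of its times. The first slow step of an excursion follows a step of the opposite sign. Thus only $O(\log n)$ excursions contain slow steps.

Consider a low excursion with $p\ge2$ plus steps and $k$ minus steps. Let $u$ be the prefix of $s$ preceding its first step, and let $v$ be the prefix ending with its last step. The excursion is entered by a minus step from a time that is not low, so $b^u<4\log n$. Lemma 3 gives

$$
0<b^v\le2^kb^u-p(1-n^{-2}),\qquad g^v\ge(1-n^{-2})^p\,2^kg^u .
$$

Consequently,

$$
2^kb^u\ge p-1,\qquad g^v\ge(1-1/n)\,2^kg^u\ge(1-1/n)\,\Phi(p-1). \tag{9}
$$

The dual statements hold for high excursions.

*Two excursions.* Suppose that an excursion with $p\ge2$ slow steps precedes one with $p'\ge2$ slow steps. After the first, $\Delta\ge c\gamma p$ by (5) and (9). Assume by duality that the second is low. At its beginning, $g\ge\Delta/2\ge c\gamma p$ and $b<4\log n$. Applying (9) to it yields

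$$
\Delta^s\ge c\gamma\,pp'/\log n .
$$

By (8), $pp'=O(n\log n)$.

Some excursion has at least $cn/\log n$ slow steps. Every other excursion therefore has $O(\log^2n)$ slow steps. It follows that the largest has $p\ge n-O(\log^3n)$.

Assume by duality that this excursion is low. Then (9) gives (6). At most $n-p$ steps follow it, and each decreases $a$ by at most one. Hence $a^s\ge g^v-(n-p)$, and (9) gives (7). ∎

Although (4) involves infinitely many words, short words approximate the infimum exponentially well. In particular, $\Phi(t)$ can be approximated to any prescribed accuracy by a finite minimum.

**Lemma 5.** *For every large $B$ and every $t>0$, there is a word $v$ of length at most $CB$ such that, up to duality,*

$$
B\le b^v<2B,\qquad\varphi(t;b^v,g^v)\le\frac{\Phi(t)}{1-6\cdot2^{-B/3}} .
$$

*Proof of Lemma 5.* Take $B\ge15$ larger than the initial values of $b$ and $\bar b$. By (5) and duality, it suffices to consider words $u$ with $\varphi(t;b^u,g^u)<2(\kappa-1)t$. Every prefix of such a word satisfies

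$$
g/b<2(\kappa-1), \tag{10}
$$

because $R$ is nondecreasing. Appending minus signs changes neither $\varphi$ nor $R$, so we may assume $b^u\ge B$.

Let $v$ be the shortest prefix with $b^v\ge B$. Then $b^v<2B$. By (6), Lemma 3, and (10),

$$
c\gamma|v|\le\Delta^v\le2g^v\le C\gamma B,
$$

which bounds the length of $v$.

At any later time, let $j$ be the number of minus steps taken since $v$. We claim that the depth stays at least $2^jB/3$. As long as it does, each plus step multiplies $y$ by at least $3/2$. The values of $y$ at which plus steps are taken therefore sum to at most

$$
\sum_{j\ge0}3\cdot2^{-2^jB/3}\le6\cdot2^{-B/3}=:\eta<\tfrac13 .
$$

By Lemma 3, the current gap is at least $(1-\eta)2^jg^v$, up to and including the first violation of the claim. Since $g^v\ge(\kappa-1)B$, a violation would give $g/b>3(1-\eta)(\kappa-1)$, contrary to (10). This proves the claim.

If $u$ has $k$ minus steps after $v$, we obtain $b^u\le2^kb^v$ and $g^u\ge(1-\eta)2^kg^v$. Hence $\varphi(t;b^v,g^v)\le\varphi(t;b^u,g^u)/(1-\eta)$. There are only finitely many possible $v$, so taking the infimum over $u$ completes the proof. ∎

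Next we construct words that attain the bound of Lemma 4.

**Lemma 6.** *Let $n$ exceed an absolute constant, and let $0<x<y<1$ be any pair with $1\le b\le n/2$. Some word $s$ of length $n$ satisfies*

$$
x^s(1-y^s)\ge2^{-6}n^{-3}\,2^{-\varphi(n;b,g)} .
$$

*Proof of Lemma 6.* Put $k=\lceil\log(n/b)\rceil$ and $B=2^kb$. Then $1\le k\le\log n+1$ and $n\le B<2n$. Let

$$
i=\max\{0,\lfloor B-n-2\log n\rfloor\}\le n-k,\qquad
s=(-)^{k-1}(+)^i(-)(+)^{n-k-i}.
$$

If every plus step lowered the depth by exactly one, the depths after the two plus runs would be

$$
\beta_1=B/2-i\ge1,\qquad\beta_2=B-n-i+k\in[1,\,3\log n+2].
$$

For $Lz\le1$ we have $Lz/2\le1-(1-z)^L\le Lz$. Thus a run of $\ell$ plus steps, started at depth at least $\ell$, lowers the depth by an amount in $[\ell-1,\ell]$. It follows that $\beta_2\le b^s\le\beta_2+3$.

Lemma 3 also gives $g^s\le2^kg=\varphi(n;b,g)$. Hence $y^s\le1/2$ and $a^s\le\varphi(n;b,g)+3\log n+5$, as required. ∎

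We can now estimate the sums that arise from Lemma 2.

**Lemma 7.** *For large $n$ and $\gamma\ge1/n$, put $U_n=\sum_s\min\{x^s,1-y^s\}$. Then*

$$
U_n\le2^{-\Phi(n-C\log^3n)+C\log^3n},\qquad
\max_s x^s(1-y^s)\ge n^{-C}2^{-\Phi(n)}, \tag{11}
$$

$$
2^{c\log^2n-C\gamma n}\le\sum_sx^s(1-y^s)\le U_n\le2^{C\log^2n-c\gamma n}. \tag{12}
$$

*Proof of Lemma 7.* The term of $U_n$ indexed by $s$ is $2^{-M^s}$, where $M^s=\max\{a^s,\bar a^s\}\ge\Delta^s/2$. At most $2n^\sigma$ words have $\sigma$ sign changes.

Choose $C_1$ so large that $\sigma\ge C_1\log n$ implies $M^s\ge2\gamma n^2\sigma$. This is possible by Lemma 3. Since $\gamma n^2\ge n$, these words contribute at most

$$
\sum_{\sigma\ge1}2n^\sigma2^{-2\gamma n^2\sigma}\le2\cdot2^{-\gamma n^2}.
$$

There are only $2^{O(\log^2n)}$ other words. Applying (7) and (6) to them, and using $\Phi(n)\le C\gamma n$, gives both upper bounds.

For the lower bound in (11), apply Lemma 5 with $t=n$ and $B=6\log n$. It gives a word $v$ of length $O(\log n)$ with $\varphi(n;b^v,g^v)\le\Phi(n)+O(1)$, up to duality. Complete $v$ by applying Lemma 6 to $(x^v,y^v)$ with length $n-|v|$.

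For the lower bound in (12), choose the least $k_0\ge0$ with $b_0:=2^{k_0}b\ge6$, and put $J=\lfloor(\log n)/2\rfloor$. Consider the words

$$
u=(-)^{k_0}(+)^{i_1}(-)\cdots(+)^{i_J}(-),\qquad0\le i_j\le2^{j/2}.
$$

There are at least $2^{J^2/4}$ of them. Each has length $O(n^{1/4})$, and none is a prefix of another. Since $\sum_ji_j2^{1-j}<5$, Lemma 3 gives

$$
2^J\le b^u\le2^Jb_0,\qquad g^u\le C2^J\gamma .
$$

Thus Lemma 6 extends each $u$ to a word $s$ of length $n$ with $x^s(1-y^s)\ge2^{-6}n^{-3}2^{-C\gamma n}$. Summing over $u$ finishes the proof. ∎

The last lemma shows that $\Phi$ is never linear.

**Lemma 8.** *For any $0<x<y<1$, the equality $\Phi(t)=(\kappa-1)t$ is possible only if $t=2^kb$ or $t=2^k\bar b$ for some integer $k$. It holds at $t=2^kb$ if $R=\kappa$, and at $t=2^k\bar b$ if $\bar R=\kappa$.*

*Proof of Lemma 8.* The last assertion follows from (5) and the empty word.

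For the first, consider a plus step from a pair $(z^\rho,z)$, where $\rho\in[\kappa,\kappa+1]$ and $0<z<1$. Write $\beta=-\log z$, and let $\beta^+$ and $\rho^+$ be the new depth and ratio. The function

$$
\frac{\rho^+-\rho}{\min\{1,\ \beta/\beta^+-1\}}
$$

is continuous, and it is positive by Lemma 3. We have

$$
\rho^+-\rho=\frac{\rho\log(2-z)-\log(2-z^\rho)}{\beta^+},\qquad
\frac{\beta}{\beta^+}-1=\frac{\log(2-z)}{\beta^+}.
$$

So the function tends to $\rho-1$ as $z\to0$. As $z\to1$, we have $\rho^+\to\rho^2$ and $\beta/\beta^+\to\infty$, so it tends to $\rho(\rho-1)$. Both limits are uniform in $\rho$. The function is therefore bounded below by some $c_1>0$.

Suppose that $\Phi(t)=(\kappa-1)t$, and let $0<\eta<\min\{1,c_1\}$. Up to duality, there are a word $u$ and an integer $h$ with $2^hb^u\ge t$ and $2^hg^u\le(\kappa-1+\eta)t$. Hence

$$
R^u\le\kappa+\eta,\qquad t\le2^hb^u\le\Big(1+\frac\eta{\kappa-1}\Big)t .
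$$

The ratio increases by at most $\eta$ along $u$. The numbers $\beta/\beta^+-1$ over its plus steps therefore sum to at most $\eta/c_1$. If $u$ has $k$ minus signs, it follows that

$$
e^{-\eta/c_1}2^kb\le b^u\le2^kb .
$$

Thus $t$ is within a factor $1+O(\eta)$ of the discrete set $\{2^kb,2^k\bar b:k\in\mathbb Z\}$. Let $\eta\to0$. ∎

We return to the channel $V$. If it is untied and has an inversion, let $\kappa_V$ and $\Phi_V(t)$ be the minima of $\kappa$ and $\Phi(t)$ over the pairs $(x_r,x_{r'})$ given by its inversions. They satisfy (5).

**Theorem 1.** *Let $V$ be untied, and suppose that $(\varepsilon_d)$ is not supported on a chain. There is a constant $C=C(V)$ such that, for all large $n$,*

$$
\Phi_V(n-C\log^3n)-C\log^3n\ \le\ -\log(N\delta_n)\ \le\ \Phi_V(n)+C\log n. \tag{13}
$$

*The same bounds hold with $\pi_n$ in place of $\delta_n$.*

*Proof of Theorem 1.* Choose $\alpha$ so that the thresholds of all inversions lie in $[\alpha,1-\alpha]$. For large $n$, each inversion has $x_{r'}-x_r\ge1/n$. Apply (11) to each of the finitely many inversions, and use Lemmas 1 and 2. ∎

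**Corollary 1.** *Under the hypotheses of Theorem 1, put $e_n=-\log\delta_n/\log N$. Then*

$$
\liminf_{n\to\infty}e_n=\kappa_V>1,\qquad\kappa_V<\limsup_{n\to\infty}e_n\le2\kappa_V-1 .
$$

*In particular, $e_n$ does not converge. At every continuity point $t>0$ of $\Phi_V$,*

$$
\lim_{k\to\infty}e_{\lfloor2^kt\rfloor}=1+\frac{\Phi_V(t)}t. \tag{14}
$$

*Proof of Corollary 1.* Equation (14) and the bounds $\kappa_V-o(1)\le e_n\le2\kappa_V-1+o(1)$ follow from (5) and (13).

By Lemma 8, some $t_0$ satisfies $\Phi_V(t_0)=(\kappa_V-1)t_0$. Along $n=\lfloor2^kt_0\rfloor$ we have $\Phi_V(n)\le(\kappa_V-1)(n+1)$, so $e_n\to\kappa_V$.

Lemma 8 also gives $\Phi_V(t)>(\kappa_V-1)t$ outside a countable set. A monotone function has only countably many discontinuities, so (14) yields a limit point larger than $\kappa_V$. ∎

**Example 1.** Let $q=6$ and $(\varepsilon_1,\varepsilon_2,\varepsilon_3,\varepsilon_6)=(3,1,3,1)/8$. Then $x_2=1/4$ and $x_3=1/2$, and the only inversion is $(2,3)$. Here $\kappa_V=R=2$ and $b=1$. Thus $\delta_n\le N^{-2+o(1)}$, with equality along the powers of two $n=2^k$. For all but countably many $t$, the exponent along $n=\lfloor2^kt\rfloor$ converges to a number in $(2,3]$.

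**Example 2.** Table I lists the thresholds of the channel with $q=4500$ in [6, Example 1].

**Table I. Thresholds for Example 2**

| $r$ | 125 | 4 | 9 | 25 | 2 | 3 | 5 |
|---|---|---|---|---|---|---|---|
| $150\,x_r$ | 36 | 50 | 51 | 73 | 100 | 111 | 121 |

They are distinct, so the channel is untied. The minimum is attained by the inversion $(4,9)$, which gives $\kappa_V=\log3/\log(50/17)\approx1.018$.

A tie changes the order of the distance.

**Theorem 2.** *Let $V$ be tied, and put $H_n=\sum h_n(x_r)$, where the sum is over the tied inversions $(r,r')$. There are constants $c,C>0$, depending on $V$, such that*

$$
cH_n\le\delta_n\le CH_n,\qquad N\delta_n\ge c\,(3/2)^n .
$$

*Proof of Theorem 2.* For a tied inversion, Lemma 2 gives

$$
\lambda(r,r')\,h_n(x_r)\le\frac1N\sum_s\lambda^s(r,r')\le2h_n(x_r).
$$

The identity

$$
\tfrac12\big[z^-(1-z^-)+z^+(1-z^+)\big]=z(1-z)\big(1-z(1-z)\big)
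$$

implies $h_n(z)\ge(3/4)^nz(1-z)$. By (11), every inversion that is not tied contributes $o(1/N)$, which is negligible in comparison. Lemma 1 completes the proof. ∎

The next theorem is uniform in the channel. It shows how close the thresholds may be before the behavior of Theorem 1 is lost.

**Theorem 3.** *Fix $q$ and $\alpha\in(0,1/2)$. Suppose that $V$ has an inversion and that $\lambda(r,r')\ge\alpha$ for every inversion. Let $\gamma$ be the least value of $x_{r'}-x_r$ over the inversions. There are constants $c,C,n_0>0$, depending only on $q$ and $\alpha$, such that whenever $n\ge n_0$ and $\gamma\ge1/n$,*

$$
c\log^2n-C\gamma n\le\log(N\pi_n)\le C\log^2n-c\gamma n .
$$

*The same bounds hold with $\delta_n$ in place of $\pi_n$.*

*Proof of Theorem 3.* The assumption $\lambda(r,r')\ge\alpha$ implies $x_r\ge\alpha$ and $x_{r'}\le1-\alpha$. Combine (12) with Lemmas 1 and 2. For the lower bound, use an inversion that attains $\gamma$. ∎

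Within this class, and for $\gamma\ge1/n$, the expected number of outputs off the chain diverges when $\gamma$ is below a small multiple of $(\log^2n)/n$. It vanishes when $\gamma$ is above a large multiple.

Finally, we consider the realized outputs. Let $P_n$ be the probability that the $N$ outputs $X^s$ are *not* totally ordered by divisibility. We use McDiarmid's inequality [17] in the following form. If $F$ is a function of $N$ independent variables, and changing one variable changes $F$ by at most $2$, then

$$
\Pr(F\le\mathbb EF-z)\le e^{-z^2/(2N)}\qquad(z>0). \tag{15}
$$

**Theorem 4.** *Under the hypotheses of Theorem 1, the bounds (13) hold with $P_n$ in place of $N\delta_n$. In particular, $P_n\le N^{1-\kappa_V+o(1)}$, and this exponent is best possible. If $V$ is tied, then $1-P_n\le2\exp(-cN^{1/6})$ for some $c=c(V)>0$.*

*Proof of Theorem 4.* On the indicators of divisibility by $r$, each gate acts as $(\xi,\xi')\mapsto(\min\{\xi,\xi'\},\max\{\xi,\xi'\})$. This map preserves the number of ones and does not increase Hamming distance.

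Suppose that $V$ is untied. The union bound gives $P_n\le N\pi_n$. For the converse, fix an inversion $(r,r')$. By (15), except with probability $e^{-cN}$, more inputs are divisible by $r'$ than by $r$. The same then holds for the outputs, so some output is divisible by $r'$ but not by $r$. It is incomparable with every output divisible by $r$ but not by $r'$. Hence

$$
P_n\ge\max_s\lambda^s(r,r')-e^{-cN}.
$$

Lemma 2 and (11) give the required lower bound. The assertion about the exponent follows as in Corollary 1.

Now let $(r,r')$ be a tied inversion, so that $(r',r)$ is one as well. Let $F$ count the outputs divisible by $r$ but not by $r'$, and let $F'$ count those divisible by $r'$ but not by $r$. By the proof of Theorem 2, both have mean at least $c(3/2)^n$.

Changing one input changes at most one output indicator for $r$ and at most one for $r'$. Thus (15) applies to $F$ and $F'$, and each vanishes with probability at most $\exp(-c(9/8)^n)$. If neither vanishes, two outputs are incomparable. Since $9/8>2^{1/6}$, the theorem follows. ∎

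**Corollary 2.** *Fix $V$. With probability tending to one, the outputs $X^s$ are, up to order, the diagonal entries of the Smith normal form of $\operatorname{diag}(X_1,\dots,X_N)$ if $V$ is untied. If $V$ is tied, this probability tends to zero.*

*Proof of Corollary 2.* We have

$$
\mathbb Z/d\mathbb Z\oplus\mathbb Z/d'\mathbb Z\cong\mathbb Z/\gcd(d,d')\mathbb Z\oplus\mathbb Z/\operatorname{lcm}(d,d')\mathbb Z,
$$

so every gate preserves the isomorphism type of $\bigoplus_i\mathbb Z/X_i\mathbb Z$. The outputs are therefore its invariant factors, padded with ones, exactly when they form a chain. Apply Theorem 4, noting that $P_n=0$ when there is no inversion. ∎

## IV. Conclusion

The convergence to the asymptotic distribution of [6] has three regimes. If the initial distribution is supported on a chain, the distance is identically zero. If the channel is tied, the distance has the order of the unpolarized mass of a BEC (Theorem 2). In every other case it is $o(1/N)$, with a log-periodic exponent whose lower limit is explicit (Theorem 1 and Corollary 1). Ties also decide whether the realized outputs form a chain with high probability (Theorem 4).

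These statements are asymptotic, and Theorem 3 shows that the untied regime sets in late when two thresholds are close. In the tied case we have reduced the problem to the BEC, whose exact rate is not determined here. The proofs rely on the distributivity of the divisor lattice and do not cover erasure channels over noncyclic groups.

## References

[1] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, pp. 3051–3073, 2009.

[2] W. Park and A. Barg, "Polar codes for $q$-ary channels, $q=2^r$," *IEEE Trans. Inf. Theory*, vol. 59, no. 2, pp. 955–969, 2013.

[3] A. G. Sahebi and S. S. Pradhan, "Multilevel channel polarization for arbitrary discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, pp. 7839–7857, 2013.

[4] R. Nasser and E. Telatar, "Polar codes for arbitrary DMCs and arbitrary MACs," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, pp. 2917–2936, 2016.

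[5] Y. Sakai and K. Iwata, "A generalized erasure channel in the sense of polarization for binary erasure channels," in *Proc. IEEE Inf. Theory Workshop*, 2016, arXiv:1604.04413.

[6] Y. Sakai, K. Iwata, and H. Fujisaki, "Asymptotic distribution of multilevel channel polarization for a certain class of erasure channels," arXiv:1801.04422, 2018.

[7] Y. Sakai, K. Iwata, and H. Fujisaki, "Modular arithmetic erasure channels and their multilevel channel polarization," arXiv:1804.09016, 2018.

[8] Y. Sakai, K. Iwata, and H. Fujisaki, "Countably infinite multilevel source polarization for non-stationary erasure distributions," arXiv:1904.11721, 2019.

[9] S. H. Hassani, K. Alishahi, and R. Urbanke, "Finite-length scaling for polar codes," *IEEE Trans. Inf. Theory*, vol. 60, no. 10, pp. 5875–5898, 2014.

[10] M. Mondelli, S. H. Hassani, and R. Urbanke, "Unified scaling of polar codes: Error exponent, scaling exponent, moderate deviations, and error floors," *IEEE Trans. Inf. Theory*, vol. 62, no. 12, pp. 6698–6712, 2016.

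[11] E. Ordentlich and R. M. Roth, "On the pointwise threshold behavior of the binary erasure polarization subchannels," *IEEE Trans. Inf. Theory*, vol. 65, no. 10, pp. 6044–6055, 2019.

[12] E. Friedgut and G. Kalai, "Every monotone graph property has a sharp threshold," *Proc. Amer. Math. Soc.*, vol. 124, no. 10, pp. 2993–3002, 1996.

[13] T. Leighton and C. G. Plaxton, "Hypercubic sorting networks," *SIAM J. Comput.*, vol. 27, no. 1, pp. 1–47, 1998.

[14] E. F. Moore and C. E. Shannon, "Reliable circuits using less reliable relays," *J. Franklin Inst.*, vol. 262, pp. 191–208 and 281–297, 1956.

[15] G. Grimmett, *Percolation*, 2nd ed. Springer, 1999.

[16] M. Ben-Or and N. Linial, "Collective coin flipping," in *Randomness and Computation*, S. Micali, Ed., 1989, pp. 91–115.

[17] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1989, pp. 148–188.
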